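\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\boldsymbol{\mathcal K}}
\newcommand{\NN}{\mathbb N}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\pbar}{\overline{\boldsymbol p}}
\newcommand{\zbar}{\overline{\boldsymbol z}}
\newcommand{\Zbar}{\overline{\boldsymbol Z}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\theenumi}{(\roman{enumi})}
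\renewcommand{\labelenumi}{\textup{\theenumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Best Approximation from the Kuhn-Tucker Set of\\
Possibly Inconsistent Composite Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Alotaibi, Combettes, and Shahzad showed how to project a reference
point onto the Kuhn-Tucker set of a composite monotone inclusion by
splitting, provided that the inclusion has a solution. We remove this
proviso. For arbitrary maximally monotone operators, the residuals of
a single-loop algorithm converge strongly to the least-norm correction
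of the problem. If the corrected problem has Kuhn-Tucker points, the
iterates converge strongly to the one nearest to the reference point,
the last residual approaches the correction at the optimal rate
$O(1/n)$, and the correction is estimated with error $o(1/n)$.
Otherwise, the norms of the iterates tend to infinity. The algorithm is
not told which case occurs. It inverts no linear operator and uses no
operator norm.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximally monotone operators on real Hilbert spaces
$\HH$ and $\GG$, linked by a bounded linear operator
$L\colon\HH\to\GG$. The inclusion
\begin{equation}
\label{e:primal}
\text{find}\;\;x\in\HH\;\;\text{such that}\;\;0\in Ax+L^*BLx
\end{equation}
and its dual are solved simultaneously by any point of the Kuhn-Tucker
set
\begin{equation}
\bZ=\menge{(x,v^*)\in\HH\oplus\GG}
{-L^*v^*\in Ax\;\text{and}\;Lx\in B^{-1}v^*}.
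\end{equation}
Building on the projective splitting methods of \cite{ACS14,ES08},
Alotaibi, Combettes, and Shahzad \cite[Theorem~3.3]{ACS15} constructed
sequences that converge strongly to the projection of a given point
onto $\bZ$, with square-summable residuals. Their only hypothesis on
$(A,B,L)$ is that \eqref{e:primal} has a solution. This hypothesis fails
when constraints are incompatible or an objective is unbounded below,
and it can be hard to check in advance. For linear equations, the remedy
is the Moore-Penrose inverse: change the data as little as possible, then
select the nearest solution. We carry out the same program for
\eqref{e:primal}.

\begin{problem}
\label{prob:1}
Let $A$, $B$, and $L$ be as above, put $\KK=\HH\oplus\GG$, and fix
$\bx_0=(x_0,v_0^*)\in\KK$. With each $(s^*,t)\in\KK$ associate the
perturbed primal and dual inclusions
\begin{equation}
s^*\in Ax+L^*B(Lx+t)\quad\text{and}\quad
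t\in-LA^{-1}(s^*-L^*v^*)+B^{-1}v^*,
\end{equation}
whose Kuhn-Tucker set is
\begin{equation}
\label{e:Z}
\bZ(s^*,t)=\menge{(x,v^*)\in\KK}
{s^*-L^*v^*\in Ax\;\text{and}\;Lx+t\in B^{-1}v^*}.
\end{equation}
The closure of $\menge{(s^*,t)}{\bZ(s^*,t)\neq\varnothing}$ is nonempty
and convex (see Section~\ref{sec:3}). Call its element of least norm
$\pbar=(\overline s^*,\overline t)$ the \emph{correction}, and put
$\Zbar=\bZ(\overline s^*,\overline t)$. The task is to compute $\pbar$
and, if $\Zbar\neq\varnothing$, the projection
$(\overline x,\overline v^*)$ of $(x_0,v_0^*)$ onto $\Zbar$.
\end{problem}

When \eqref{e:primal} is solvable, we have $\pbar=0$ and $\Zbar=\bZ$,
and this is the problem of \cite{ACS15}. Theorem~\ref{t:main} solves
Problem~\ref{prob:1} for every triple $(A,B,L)$. It also strengthens the
square summability of the residuals to a last-iterate bound of order
$1/n$.

The method of \cite{ACS15} has since been extended to asynchronous
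block-iterative operation \cite{CE18}, to warped resolvents
\cite{BuC20}, and to inertial and inexact steps \cite{ANM25}, where a
best-iterate residual bound of order $1/\sqrt n$ is obtained. A
stochastic form of the underlying Haugazeau principle appears in
\cite{Mad26}. These convergence results require a solution; without one,
Haugazeau-type iterations break down or diverge \cite{BC01}. The order
$1/n$ is known for consistent problems through methods that combine
Halpern's anchoring \cite{Hal67} with extragradient steps
\cite{BoC24,COZ24,Che26,JY26,YR21}. We borrow from them the extrapolation
along the last residual and the use of monotonicity between consecutive
iterates.

The notion of a corrected problem is not new. Corrections of unsolvable
monotone problems, and the use of regularization to treat them, go back
at least to \cite{Kok92,Pop93}, and the normal problem of Bauschke, Hare,
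and Moursi \cite{BHM14} is a close relative of Problem~\ref{prob:1}.
Fixed point iterations reveal the least-norm displacement \cite{Paz71},
and Park and Ryu \cite{PR23} showed that they can do so at the optimal
rate $O(1/n)$ when it is attained. However, their iterates escape to
infinity as soon as the displacement is nonzero. Convergence to a
corrected solution is known in special settings. Douglas-Rachford shadow
sequences converge weakly for normal cones \cite{BM17} and, under further
conditions, for subdifferentials \cite{BM24}. Graph splitting methods are
treated for affine subspaces in \cite{CLT26}, and augmented Lagrangian
methods for infeasible convex programs in \cite{ACT25,DZ21}. We know of
no earlier splitting method shown to converge, even weakly, to a point of
$\Zbar$ for general $(A,B,L)$. The new device is a coupling of two
anchored sequences in which one absorbs all the drift caused by
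inconsistency, while the other converges.

We analyze this coupling for a single maximally monotone operator in
Section~\ref{sec:2}, and deduce the solution to Problem~\ref{prob:1} in
Section~\ref{sec:3}. Section~\ref{sec:4} covers coupled systems, the
normal problem of \cite{BHM14}, and convex minimization.

\medskip\noindent
{\bfseries Notation.}
We use the conventions of \cite{BC17}. Scalar products are written
$\scal{\cdot}{\cdot}$, and $\to$ stands for convergence in norm. An
operator $A$ has graph $\gra A$, range $\ran A$, and resolvent
$J_A=(\Id+A)^{-1}$. We write $P_C$ for the projector onto a nonempty
closed convex set $C$, and $\Gamma_0(\HH)$ for the set of proper lower
semicontinuous convex functions on $\HH$. Constants in $O(\cdot)$ may
depend on the problem and on the run of the algorithm. An
\emph{absolute} constant depends on neither.

\section{An abstract coupled anchoring algorithm}
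\label{sec:2}

In this section $\KK$ is any real Hilbert space, $\bx_0\in\KK$, and
$\bM\colon\KK\to2^{\KK}$ is maximally monotone. The closure of $\ran\bM$
is convex, the values of $\bM^{-1}$ are closed and convex, and $\gra\bM$
is sequentially closed for the weak$\,\times\,$strong topology
\cite[Corollary~21.14, Propositions~20.36 and~20.38]{BC17}. Put
$\pbar=P_{\overline{\ran}\,\bM}0$ and $\Zbar=\bM^{-1}\pbar$. Then
\begin{equation}
\label{e:proj}
(\forall\by^*\in\ran\bM)\quad\scal{\by^*-\pbar}{\pbar}\geq0.
\end{equation}
Fix $\varepsilon\in\left]0,1\right]$ and
$\alpha\in\left]0,1/\varepsilon\right]$. We access $\bM$ only by picking
elements of the sets
\begin{multline}
\label{e:G}
\bG(\bx,\bx^*)=\Big\{(\by,\by^*)\in\gra\bM\;\Big|\\
\scal{\bx-\by}{\by^*-\bx^*}\geq
\max\big\{\alpha\|\by^*-\bx^*\|^2,\,\varepsilon\|\bx-\by\|^2\big\}\Big\},
\end{multline}
where $(\bx,\bx^*)\in\KK\times\KK$. They are nonempty, as the choice
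$\by=J_{\alpha\bM}(\bx+\alpha\bx^*)$, $\by^*=\bx^*+(\bx-\by)/\alpha$
shows.

To see the difficulty, suppose that $\bp$ is an estimate of $\pbar$ and
regularize $\bM-\bp$ around $\bx_0$ with weight $1/\tau$. The resulting
point is
\begin{equation}
J_{\tau(\bM-\bp)}\bx_0=J_{\tau(\bM-\pbar)}\big(\bx_0+\tau(\bp-\pbar)\big),
\end{equation}
so the estimation error displaces the reference point by
$\tau(\bp-\pbar)$. A residual of order $1/n$ calls for $\tau$ of order
$n$. The displacement then vanishes only if the error is $o(1/n)$, which
is more than the rate of \cite{PR23} provides. In the algorithm below,
$\bp_n$ is read off the drift of an auxiliary sequence $(\bu_n)_{n\in\NN}$
that is anchored at the current iterate $\bz_n$. As $\bz_n$ approaches
$\Zbar$ the estimate improves, and this in turn improves $\bz_n$.

\begin{proposition}
\label{p:abstract}
Take $(\bz_0,\bz_0^*)=(\bu_0,\bu_0^*)\in\bG(\bx_0,0)$, put
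$\theta_0=1/\varepsilon$ and $\tau_0=200/\varepsilon$, and iterate
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\bp_n=4(\bz_n-\bu_n)/\tau_n\\
\bz_{n+1/2}=\bz_n-\theta_n\big(\bz_n^*-\bp_n+7(\bz_n-\bx_0)/\tau_n\big)\\
\bu_{n+1/2}=\bu_n-\theta_n\big(\bu_n^*-3\bp_n/4\big)\\
(\widehat\bz_n,\widehat\bz_n^*)\in\bG(\bz_{n+1/2},\bz_n^*)\\
(\widehat\bu_n,\widehat\bu_n^*)\in\bG(\bu_{n+1/2},\bu_n^*)\\
\chi_n=\scal{\bz_{n+1/2}-\widehat\bz_n}{\widehat\bz_n^*-\bz_n^*}
+\scal{\bu_{n+1/2}-\widehat\bu_n}{\widehat\bu_n^*-\bu_n^*}\\
\nu_n=\|\widehat\bz_n^*-\bz_n^*\|^2+\|\widehat\bu_n^*-\bu_n^*\|^2\\
\text{if}\;\chi_n\geq2\theta_n\nu_n\\
\left\lfloor
\begin{array}{l}
(\bz_{n+1},\bz_{n+1}^*,\bu_{n+1},\bu_{n+1}^*)
=(\widehat\bz_n,\widehat\bz_n^*,\widehat\bu_n,\widehat\bu_n^*)\\
(\tau_{n+1},\theta_{n+1})=(\tau_n+\theta_n,\theta_n)
\end{array}
\right.\\
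\text{if}\;\chi_n<2\theta_n\nu_n\\
\left\lfloor
\begin{array}{l}
(\bz_{n+1},\bz_{n+1}^*,\bu_{n+1},\bu_{n+1}^*)
=(\bz_n,\bz_n^*,\bu_n,\bu_n^*)\\
(\tau_{n+1},\theta_{n+1})=(\tau_n,\theta_n/2).
\end{array}
\right.
\end{array}
\right.
\end{array}
\end{equation}
Then $(\bz_n,\bz_n^*)_{n\in\NN}$ lies in $\gra\bM$ and has these
properties:
\begin{enumerate}
\item
\label{p:i}
There is an absolute constant $c$ such that, for all
$(\by,\by^*)\in\gra\bM$ and $n\in\NN$,
\begin{equation}
\label{e:bound}
\|\bz_n^*-\pbar\|+\|\bp_n-\pbar\|\leq
c\bigg(\frac{\|\by-\bx_0\|+\|\bz_0^*\|/\varepsilon}{\alpha(n+1)}
+\sqrt{\|\by^*\|^2-\|\pbar\|^2}\bigg).
\end{equation}
\item
\label{p:ii}
$\bz_n^*\to\pbar$ and $\bp_n\to\pbar$.
\item
\label{p:iii}
If $\Zbar=\varnothing$, then $\|\bz_n\|\to+\infty$.
\item
\label{p:iv}
If $\Zbar\neq\varnothing$, then $\bz_n\to\zbar=P_{\Zbar}\bx_0$. Moreover,
$\|\bz_n^*-\pbar\|=O(1/n)$, $\|\bz_{n+1}-\bz_n\|=O(1/n)$, and
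$\|\bp_n-\pbar\|=o(1/n)$.
\item
\label{p:v}
Suppose that $\Zbar\neq\varnothing$ and that, for some $\kappa>0$ and
$q\in\left]0,1\right]$,
\begin{equation}
\label{e:eb}
\dist(\by,\Zbar)\leq\kappa\|\by^*-\pbar\|^q
\quad\text{for all $(\by,\by^*)\in\gra\bM$ near $(\zbar,\pbar)$}.
\end{equation}
Then $\|\bz_n-\zbar\|=O(n^{-q/2})$ and $\|\bp_n-\pbar\|=O(n^{-1-q/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
All five claims will follow from an energy inequality, which we derive in
five steps.

\emph{Step 1: the parameters.}
Call iteration $n$ \emph{accepted} if $\chi_n\geq2\theta_n\nu_n$, and
\emph{rejected} otherwise. By \eqref{e:G}, $\chi_n\geq\alpha\nu_n$, so a
rejection requires $\theta_n>\alpha/2$. Hence $\theta_n>\alpha/4$ for
every $n$, and there are fewer than $\log_2(4/(\alpha\varepsilon))$
rejections. If $k$ of them precede iteration $n$, then
$(k+1)\theta_n=(k+1)2^{-k}\theta_0\leq\tau_0$ and
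$\tau_n\geq\tau_0+(n-k)\theta_n\geq(n+1)\theta_n$. Thus, with
$\delta_n=\theta_n/\tau_n$,
\begin{equation}
\label{e:par}
(\forall n\in\NN)\quad\tau_n\geq\frac{\alpha(n+1)}4,\quad
\varepsilon\tau_n\geq200,\quad\text{and}\quad0<\delta_n\leq\frac1{200}.
\end{equation}

\emph{Step 2: removal of the drift.}
Define a linear operator on $\KK\oplus\KK$ by
$R(\xi',\xi'')=(3\xi'+4\xi'',-3\xi'+3\xi'')$. For $\xi=(\xi',\xi'')$,
\begin{equation}
\label{e:R}
\begin{aligned}
\scal{\xi}{R\xi}&=3\|\xi\|^2+\scal{\xi'}{\xi''}\geq\tfrac52\|\xi\|^2,\\
\|R\xi\|^2&=18\|\xi'\|^2+25\|\xi''\|^2+6\scal{\xi'}{\xi''}
\leq27\|\xi\|^2.
\end{aligned}
\end{equation}
Fix $(\by,\by^*)\in\gra\bM$ and put
\begin{equation}
b=\big(7(\by-\bx_0),0\big),\quad d=(\by^*-\pbar,\by^*-\pbar),\quad
\omega=\|\by^*\|^2-\|\pbar\|^2.
\end{equation}
Since $\omega=\|\by^*-\pbar\|^2+2\scal{\by^*-\pbar}{\pbar}$,
\eqref{e:proj} gives
\begin{equation}
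\label{e:omega}
\|d\|^2\leq2\omega\quad\text{and}\quad
\scal{\by^*-\pbar}{\pbar}\leq\omega/2.
\end{equation}
For every $n\in\NN$, define
\begin{equation}
\label{e:vars}
\begin{cases}
\xi_n=(\xi_n',\xi_n'')=(\bz_n-\by,\;\bu_n+\tau_n\pbar/4-\by)\\
w_n=(\bz_n^*-\pbar,\;\bu_n^*-\pbar)\\
e_n=(\bz_{n+1/2}-\widehat\bz_n,\;\bu_{n+1/2}-\widehat\bu_n)\\
\rho_n=\tau_nw_n+R\xi_n+b\\
h_n=\scal{\bu_n^*-\pbar}{\pbar}/4\\
E_n=\|\rho_n\|^2+2\tau_n^2h_n+42\|\xi_n\|^2.
\end{cases}
\end{equation}
By \eqref{e:proj}, $h_n\geq0$. The definition of $\bp_n$ reads
\begin{equation}
\label{e:p}
\tau_n(\bp_n-\pbar)=4(\xi_n'-\xi_n''),
\end{equation}
and therefore
\begin{equation}
\label{e:rho}
\rho_n=\big(\tau_n(\bz_n^*-\bp_n)+7(\bz_n-\bx_0),\;
\tau_n(\bu_n^*-3\bp_n/4-\pbar/4)\big).
\end{equation}
A rejected iteration leaves $E_n$ unchanged. Now let $n$ be accepted. Until
\eqref{e:energy}, we omit the index $n$, write $+$ for the index $n+1$,
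and put $\Delta=w_+-w$. We have $\tau_+=\tau+\theta=(1+\delta)\tau$, and
\eqref{e:alg}, \eqref{e:rho}, and \eqref{e:G} yield
\begin{equation}
\label{e:step}
\xi_+=\xi-\delta\rho-e\quad\text{and}\quad
\chi=\scal{e}{\Delta}\geq
\max\big\{2\theta\|\Delta\|^2,\,\varepsilon\|e\|^2\big\}.
\end{equation}

\emph{Step 3: an estimate for $\xi_+$.}
Compare $(\bz,\bz^*)$ and $(\bu,\bu^*)$ with $(\by,\by^*)$. Monotonicity
and \eqref{e:omega} give
\begin{align}
\scal{\xi}{w}
&=\scal{\bz-\by}{\bz^*-\pbar}+\scal{\bu-\by}{\bu^*-\pbar}+\tau h
\nonumber\\
&\geq\scal{\bz-\by}{\by^*-\pbar}+\scal{\bu-\by}{\by^*-\pbar}+\tau h
\nonumber\\
&\geq\scal{\xi}{d}-\tau\omega/8+\tau h.
\end{align}
Hence, by \eqref{e:R},
$\scal{\xi}{\rho}\geq\frac52\|\xi\|^2+\tau^2h+\scal{\xi}{b+\tau d}
-\tau^2\omega/8$. Using \eqref{e:step},
$-2\scal{\xi}{e}\leq\delta\|\xi\|^2+\|e\|^2/\delta$, and $2\leq1/\delta$,
we obtain
\begin{align}
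\label{e:A}
\|\xi_+\|^2
&\leq(1+\delta)\|\xi\|^2-2\delta\scal{\xi}{\rho}
+2\delta^2\|\rho\|^2+\frac{2\|e\|^2}{\delta}\nonumber\\
&\leq(1-4\delta)\|\xi\|^2-2\delta\tau^2h-2\delta\scal{\xi}{b+\tau d}
+\frac{\delta\tau^2\omega}4+2\delta^2\|\rho\|^2+\frac{2\|e\|^2}{\delta}.
\end{align}

\emph{Step 4: an estimate for $\rho_+$.}
Monotonicity between consecutive iterates gives
\begin{equation}
\scal{\xi_+-\xi}{\Delta}
=\scal{\bz_+-\bz}{\bz_+^*-\bz^*}+\scal{\bu_+-\bu}{\bu_+^*-\bu^*}
+\theta(h_+-h)\geq\theta(h_+-h).
\end{equation}
By \eqref{e:step}, this means that
\begin{equation}
\label{e:cons}
\scal{\rho}{\Delta}/\tau\leq-\chi/\theta-(h_+-h).
\end{equation}
Put $j=R\xi+b+Re/\delta$. From \eqref{e:vars} and \eqref{e:step},
$\rho_+=(1+\delta)\rho+\tau_+\Delta-\delta(R\rho+j)$. Thus $\|\rho_+\|^2$
is the sum of $(1+\delta)^2\|\rho\|^2$ and of the three left-hand sides
below, which we bound by means of \eqref{e:cons}, \eqref{e:R}, and
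\eqref{e:step}:
\begin{equation}
\begin{aligned}
2(1+\delta)\tau_+\scal{\rho}{\Delta}
&\leq-2\tau_+^2\chi/\theta-2\tau_+^2(h_+-h),\\
-2\delta(1+\delta)\scal{\rho}{R\rho+j}
&\leq\delta(1+\delta)\big(\|j\|^2-4\|\rho\|^2\big),\\
\|\tau_+\Delta-\delta(R\rho+j)\|^2
&\leq\tau_+^2\chi/\theta+108\delta^2\|\rho\|^2+4\delta^2\|j\|^2.
\end{aligned}
\end{equation}
The total coefficient of $\|j\|^2$ is $\delta(1+5\delta)\leq1.025\,\delta$.
Furthermore, $\|j\|^2\leq81\|\xi\|^2+3\|b\|^2+81\|e\|^2/\delta^2$ and
$\tau_+^2\chi/\theta\geq\varepsilon\tau\|e\|^2/\delta$. Consequently,
\begin{multline}
\label{e:B}
\|\rho_+\|^2+2\tau_+^2h_++(\varepsilon\tau-84)\frac{\|e\|^2}{\delta}\\
\leq(1-2\delta+105\delta^2)\|\rho\|^2+2(1+\delta)^2\tau^2h
+84\delta\|\xi\|^2+4\delta\|b\|^2.
\end{multline}

\emph{Step 5: the energy inequality.}
By \eqref{e:omega},
$-2\scal{\xi}{b+\tau d}\leq\|\xi\|^2+2\|b\|^2+4\tau^2\omega$. Insert this
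in \eqref{e:A}, multiply by $42$, and add \eqref{e:B} to get
\begin{multline}
E_++(\varepsilon\tau-168)\frac{\|e\|^2}{\delta}
\leq(1-2\delta+189\delta^2)\|\rho\|^2+2(1-40\delta+\delta^2)\tau^2h\\
+42(1-\delta)\|\xi\|^2+\delta\big(88\|b\|^2+179\tau^2\omega\big).
\end{multline}
In view of \eqref{e:par} and $h\geq0$, every accepted iteration therefore
satisfies
\begin{equation}
\label{e:energy}
E_{n+1}+\frac{\varepsilon\tau_n\|e_n\|^2}{7\delta_n}
\leq(1-\delta_n)E_n+\delta_n\big(88\|b\|^2+179\tau_n^2\omega\big).
\end{equation}

\ref{p:i}:
Since $(\tau_n)_{n\in\NN}$ is nondecreasing, \eqref{e:energy} and induction
give
\begin{equation}
\label{e:Ebound}
(\forall n\in\NN)\quad
E_n\leq\max\big\{E_0,\;88\|b\|^2+179\tau_n^2\omega\big\}.
\end{equation}
We have $\|\pbar\|\leq\|\bz_0^*\|$, $\tau_0=200/\varepsilon$, and, by
\eqref{e:G}, $\|\bz_0-\bx_0\|\leq\|\bz_0^*\|/\varepsilon$. Hence
$\sqrt{E_0}$ and $\|b\|$ are at most an absolute constant times
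$\|\by-\bx_0\|+\|\bz_0^*\|/\varepsilon$. On the other hand,
\eqref{e:vars}, \eqref{e:R}, and \eqref{e:p} imply that
\begin{equation}
\tau_n\|\bz_n^*-\pbar\|\leq\|\rho_n-R\xi_n-b\|\leq2\sqrt{E_n}+\|b\|
\quad\text{and}\quad\tau_n\|\bp_n-\pbar\|\leq\sqrt{E_n}.
\end{equation}
Divide by $\tau_n$ and use \eqref{e:Ebound} and \eqref{e:par}.

\ref{p:ii}:
Take the upper limit in \eqref{e:bound}, and then the infimum over
$(\by,\by^*)\in\gra\bM$, recalling that
$\|\pbar\|=\inf_{\by^*\in\ran\bM}\|\by^*\|$.

\ref{p:iii}:
By \ref{p:ii} and the closedness property of $\gra\bM$,
\begin{equation}
\label{e:cluster}
\text{every weak sequential cluster point of $(\bz_n)_{n\in\NN}$
belongs to $\Zbar$}.
\end{equation}
If $\Zbar=\varnothing$, it follows that $(\bz_n)_{n\in\NN}$ has no bounded
subsequence.

\ref{p:iv}:
Choose $(\by,\by^*)=(\zbar,\pbar)$, so that $d=0$ and $\omega=0$. Then
\ref{p:i} gives $\|\bz_n^*-\pbar\|=O(1/n)$. By \eqref{e:Ebound},
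$(E_n)_{n\in\NN}$ is bounded, and hence so are $(\rho_n)_{n\in\NN}$ and
$(\bz_n)_{n\in\NN}$. Put
\begin{equation}
\varphi_n=\max\big\{0,-2\scal{\xi_n}{b}\big\}
=14\max\big\{0,\scal{\bz_n-\zbar}{\bx_0-\zbar}\big\}.
\end{equation}
Since $\scal{\cdot-\zbar}{\bx_0-\zbar}\leq0$ on $\Zbar$, boundedness and
\eqref{e:cluster} force $\varphi_n\to0$.

For large $n$, every iteration is accepted and $\theta_n$ is constant.
Thus $\tau_n/n$ has a limit in $\left]0,+\infty\right[$ and
$n\delta_n\to1$. It follows from \eqref{e:energy} that $\|e_n\|=O(1/n)$,
whence $\|\bz_{n+1}-\bz_n\|\leq\delta_n\|\rho_n\|+\|e_n\|=O(1/n)$.
Multiplying \eqref{e:energy} by $14/(\varepsilon\tau_n)$ and using
$\tau_{n+1}\geq\tau_n$, we also find that
\begin{equation}
\label{e:tel}
\frac{2\|e_n\|^2}{\delta_n}\leq
\frac{14E_n}{\varepsilon\tau_n}-\frac{14E_{n+1}}{\varepsilon\tau_{n+1}}
+O(1/n^2).
\end{equation}
Put $U_n=\|\xi_n\|^2+14E_n/(\varepsilon\tau_n)$. Both
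$\delta_n^2\|\rho_n\|^2$ and $\delta_nE_n/\tau_n$ are $O(1/n^2)$, so
\eqref{e:A} and \eqref{e:tel} yield
\begin{equation}
U_{n+1}\leq(1-4\delta_n)U_n+\delta_n\varphi_n+O(1/n^2).
\end{equation}
As $(1+\delta_n)^2(1-4\delta_n)\leq1$, we deduce that
$\tau_{n+1}^2U_{n+1}\leq\tau_n^2U_n+O(1+n\varphi_n)$. Summation gives
\begin{equation}
\label{e:final}
\|\xi_n\|^2\leq U_n
=O\bigg(\frac1n+\frac1{n^2}\sum_{k=1}^nk\varphi_k\bigg).
\end{equation}
Since $\varphi_k\to0$, we conclude that $\xi_n\to0$. Therefore
$\bz_n\to\zbar$ and, by \eqref{e:p}, $\|\bp_n-\pbar\|=o(1/n)$.

\ref{p:v}:
By \ref{p:iv}, \eqref{e:eb} applies to $(\bz_n,\bz_n^*)$ for large $n$.
Since $\scal{P_{\Zbar}\bz_n-\zbar}{\bx_0-\zbar}\leq0$, we get
$\varphi_n\leq14\|\bx_0-\zbar\|\dist(\bz_n,\Zbar)=O(n^{-q})$. Hence
\eqref{e:final} gives $\|\xi_n\|^2=O(n^{-q})$, and both estimates follow
from \eqref{e:vars} and \eqref{e:p}.
\end{proof}

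\begin{remark}
The proof of \ref{p:iv} shows that $\bu_n+\tau_n\pbar/4\to\zbar$. When
$\pbar\neq0$, the auxiliary sequence is thus asymptotic to a half-line
issuing from the point sought. Note also that $\alpha$ enters
\eqref{e:alg} only as a property of the selected points, so its value need
not be known. We have not tried to optimize the numerical constants.
\end{remark}

\section{Main result}
\label{sec:3}

We return to Problem~\ref{prob:1}. It is linked to Section~\ref{sec:2} by
the following known fact.

\begin{proposition}[{\cite[Proposition~2.7]{BrC11}}]
\label{p:M}
With the data of Problem~\ref{prob:1}, the operator
\begin{equation}
\label{e:M}
\bM\colon\KK\to2^{\KK}\colon(x,v^*)\mapsto(Ax+L^*v^*)\times(B^{-1}v^*-Lx)
\end{equation}
is maximally monotone.
\end{proposition}

By \eqref{e:Z}, $\bZ(s^*,t)=\bM^{-1}(s^*,t)$. Hence the correction is well
defined, and $\pbar$ and $\Zbar$ have the same meaning in
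Problem~\ref{prob:1} as in Section~\ref{sec:2}.

\begin{theorem}
\label{t:main}
Let the data be as in Problem~\ref{prob:1}, let
$\varepsilon\in\left]0,1\right]$, and let
$\alpha\in\left]0,1/\varepsilon\right]$. For $(x,v^*)$ and $(s^*,t)$ in
$\KK$, let $\bG((x,v^*),(s^*,t))$ consist of the pairs
\begin{equation}
\label{e:pair}
\big((a,b^*),\,(a^*+L^*b^*,b-La)\big),\quad\text{where}\quad
(a,a^*)\in\gra A\;\;\text{and}\;\;(b,b^*)\in\gra B,
\end{equation}
for which
\begin{multline}
\label{e:sel}
\scal{x-a}{a^*+L^*v^*-s^*}+\scal{Lx+t-b}{b^*-v^*}\\
\geq\max\Big\{\alpha\big(\|a^*+L^*b^*-s^*\|^2+\|La+t-b\|^2\big),\;
\varepsilon\big(\|x-a\|^2+\|v^*-b^*\|^2\big)\Big\}.
\end{multline}
Run the algorithm of Proposition~\ref{p:abstract} with arbitrary selections
from these sets, and write $\bz_n=(a_n,b_n^*)$ and $\bz_n^*=(s_n^*,t_n)$.
Then $(a_n,b_n^*)\in\bZ(s_n^*,t_n)$ for every $n\in\NN$, and we have:
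\begin{enumerate}
\item
\label{t:i}
$s_n^*\to\overline s^*$, $t_n\to\overline t$, and $\bp_n\to\pbar$, with the
estimate \eqref{e:bound}.
\item
\label{t:ii}
If $\Zbar=\varnothing$, then $\|a_n\|+\|b_n^*\|\to+\infty$.
\item
\label{t:iii}
If $\Zbar\neq\varnothing$, then $a_n\to\overline x$ and
$b_n^*\to\overline v^*$.
\item
\label{t:iv}
If $\Zbar\neq\varnothing$, then, with an absolute constant $c$,
\begin{equation}
\label{e:rate}
(\forall n\in\NN)\quad\|(s_n^*,t_n)-(\overline s^*,\overline t)\|\leq
c\,\frac{\dist(\bx_0,\Zbar)+\|(s_0^*,t_0)\|/\varepsilon}{\alpha(n+1)}.
\end{equation}
Moreover, $\|a_{n+1}-a_n\|+\|b_{n+1}^*-b_n^*\|=O(1/n)$ and
$\|\bp_n-\pbar\|=o(1/n)$.
\item
\label{t:v}
If $\Zbar\neq\varnothing$ and the operator \eqref{e:M} satisfies
\eqref{e:eb}, then
$\|a_n-\overline x\|+\|b_n^*-\overline v^*\|=O(n^{-q/2})$ and
$\|\bp_n-\pbar\|=O(n^{-1-q/2})$.
\end{enumerate}
\end{theorem}

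\begin{proof}
The graph of \eqref{e:M} is exactly the set of pairs \eqref{e:pair}. For such
a pair,
\begin{multline}
\label{e:id}
\scal{x-a}{a^*+L^*b^*-s^*}+\scal{v^*-b^*}{b-La-t}\\
=\scal{x-a}{a^*+L^*v^*-s^*}+\scal{Lx+t-b}{b^*-v^*},
\end{multline}
because $\scal{x-a}{L^*(b^*-v^*)}=\scal{Lx-La}{b^*-v^*}$. The sets in the
statement are therefore those of \eqref{e:G}. By Proposition~\ref{p:M}, we
may apply Proposition~\ref{p:abstract}, which gives every claim. In
particular, \eqref{e:rate} comes from \eqref{e:bound} with
$(\by,\by^*)=(P_{\Zbar}\bx_0,\pbar)$.
\end{proof}

\begin{remark}
Let us compare Theorem~\ref{t:main} with \cite[Theorem~3.3]{ACS15}.
\begin{enumerate}
\item
If \eqref{e:primal} is solvable, we obtain the same limit $P_{\bZ}\bx_0$.
The residuals and the increments, which are shown there to be square
summable, are here $O(1/n)$. If \eqref{e:primal} is not solvable, the
earlier theorem does not apply, whereas our iterates converge exactly when
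$\Zbar\neq\varnothing$.
\item
For $(s^*,t)=(0,0)$, the bound involving $\alpha$ in \eqref{e:sel} is the
selection rule of \cite{ACS15}. We impose it on perturbed problems as well.
The bound involving $\varepsilon$ takes the place of the hypothesis, made in
\cite[Theorem~3.3(iii)]{ACS15}, that the differences between the iterates
and the selected points tend weakly to $0$. Some condition of this kind is
needed, since otherwise \eqref{e:alg} could select the current points
forever. The two abstract rules are thus not identical, but the next result
shows that ours admits the resolvent steps of
\cite[Proposition~3.5]{ACS15} with their full range of parameters.
\end{enumerate}
\end{remark}

\begin{proposition}
\label{p:res}
Let the data be as in Problem~\ref{prob:1} and let
$\varepsilon\in\left]0,1\right]$. Each time the algorithm of
Proposition~\ref{p:abstract} asks for an element of
$\bG((x,v^*),(s^*,t))$, compute
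\begin{equation}
\label{e:res}
\left\lfloor
\begin{array}{l}
(\gamma,\mu)\in[\varepsilon,1/\varepsilon]^2\\
l^*=s^*-L^*v^*\\
a=J_{\gamma A}(x+\gamma l^*)\\
a^*=l^*+\gamma^{-1}(x-a)\\
l=Lx+t\\
b=J_{\mu B}(l+\mu v^*)\\
b^*=v^*+\mu^{-1}(l-b)
\end{array}
\right.
\end{equation}
and return the pair \eqref{e:pair}. The parameters $(\gamma,\mu)$ may change
at every call. Then all the conclusions of Theorem~\ref{t:main} hold with
$\alpha=\varepsilon/(1+\|L\|)^2$.
\end{proposition}

\begin{proof}
By the definition of the resolvent, $(a,a^*)\in\gra A$ and
$(b,b^*)\in\gra B$. The left-hand side of \eqref{e:sel} equals
\begin{equation}
\sigma=\gamma^{-1}\|x-a\|^2+\mu\|v^*-b^*\|^2
\geq\varepsilon\big(\|x-a\|^2+\|v^*-b^*\|^2\big).
\end{equation}
In addition,
\begin{multline}
(a^*+L^*b^*-s^*,\;b-La-t)\\
=\big(\gamma^{-1}(x-a),\;\mu(v^*-b^*)\big)+\big(L^*(b^*-v^*),\;L(x-a)\big).
\end{multline}
The two vectors on the right have norms at most $\sqrt{\sigma/\varepsilon}$
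and $\|L\|\sqrt{\sigma/\varepsilon}$, respectively. The squared norm of their
sum is therefore at most $\sigma/\alpha$, which proves \eqref{e:sel}.
\end{proof}

\begin{remark}
One iteration uses twice as many resolvents and products with $L$ and $L^*$
as an iteration of \cite[Proposition~3.5]{ACS15}. Neither \eqref{e:alg} nor
\eqref{e:res} involves $\|L\|$. The price of not knowing it is fewer than
$2+2\log_2((1+\|L\|)/\varepsilon)$ rejected iterations over the whole run.
\end{remark}

\begin{remark}
The order $1/n$ in \eqref{e:rate} is optimal, even among consistent problems.
Take $\varepsilon=1$, $\bx_0=0$, $A=0$, and for $B$ the normal cone operator
of $\{r\}$. Then \eqref{e:primal} is the equation $Lx=r$, the resolvents
reveal nothing about $L$, and $t_n=r-La_n$. On the class of such equations
with $\|L\|\leq1$ and a solution of norm at most $1$, \eqref{e:rate} gives
$\|La_n-r\|=O(1/n)$ uniformly. By \cite{Nem92}, every deterministic method
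that uses $n$ products with $L$ and $L^*$ leaves a residual of at least an
absolute constant times $1/n$ on some equation of this class. Worst-case
lower bounds, such as this one and that of \cite{PR23}, do not conflict with
the $o(1/n)$ estimate in Theorem~\ref{t:main}\ref{t:iv}, which concerns a
fixed problem.
\end{remark}

\section{Application to inconsistent systems of inclusions}
\label{sec:4}

A product space argument, as in \cite[Section~4]{ACS15}, extends the results
to several coupled variables. Constant terms can be absorbed in the
operators, so we omit them.

\begin{problem}
\label{prob:2}
Let $I$ and $K$ be nonempty finite sets. For $i\in I$ and $k\in K$, let $A_i$
and $B_k$ be maximally monotone operators on real Hilbert spaces $\HH_i$ and
$\GG_k$, and let $L_{ki}\colon\HH_i\to\GG_k$ be a bounded linear operator.
Put $\HH=\bigoplus_{i\in I}\HH_i$ and $\GG=\bigoplus_{k\in K}\GG_k$, and fix
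$(x_0,v_0^*)\in\HH\oplus\GG$. The system
\begin{equation}
(\forall i\in I)\quad0\in A_ix_i+\sum_{k\in K}L_{ki}^*
B_k\bigg(\sum_{j\in I}L_{kj}x_j\bigg)
\end{equation}
need not have a solution. For $(s^*,t)\in\HH\oplus\GG$, let $\bZ(s^*,t)$ be
the set of all $(x,v^*)\in\HH\oplus\GG$ such that
\begin{equation}
\label{e:Zsys}
(\forall i\in I)\;\;s_i^*-\sum_{k\in K}L_{ki}^*v_k^*\in A_ix_i
\quad\text{and}\quad
(\forall k\in K)\;\;t_k+\sum_{i\in I}L_{ki}x_i\in B_k^{-1}v_k^*.
\end{equation}
From these sets, define $\pbar=(\overline s^*,\overline t)$, $\Zbar$, and
$(\overline x,\overline v^*)$ as in Problem~\ref{prob:1}. We seek $\pbar$
and, if $\Zbar\neq\varnothing$, $(\overline x,\overline v^*)$.
\end{problem}

\begin{proposition}
\label{p:sys}
Let the data be as in Problem~\ref{prob:2}, let
$\varepsilon\in\left]0,1\right]$, and define
$L\colon\HH\to\GG\colon x\mapsto(\sum_{i\in I}L_{ki}x_i)_{k\in K}$. Run the
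algorithm of Proposition~\ref{p:res} with \eqref{e:res} replaced by
\begin{equation}
\label{e:ressys}
\left\lfloor
\begin{array}{l}
(\gamma,\mu)\in[\varepsilon,1/\varepsilon]^2\\
\text{for every}\;i\in I\\
\left\lfloor
\begin{array}{l}
l_i^*=s_i^*-\sum_{k\in K}L_{ki}^*v_k^*\\
a_i=J_{\gamma A_i}(x_i+\gamma l_i^*)\\
a_i^*=l_i^*+\gamma^{-1}(x_i-a_i)
\end{array}
\right.\\
\text{for every}\;k\in K\\
\left\lfloor
\begin{array}{l}
l_k=t_k+\sum_{i\in I}L_{ki}x_i\\
b_k=J_{\mu B_k}(l_k+\mu v_k^*)\\
b_k^*=v_k^*+\mu^{-1}(l_k-b_k).
\end{array}
\right.
\end{array}
\right.
\end{equation}
Then all the conclusions of Theorem~\ref{t:main} hold in $\HH\oplus\GG$, with
$\alpha=\varepsilon/(1+\|L\|)^2$.
\end{proposition}

\begin{proof}
The operators $A\colon x\mapsto\prod_{i\in I}A_ix_i$ and
$B\colon y\mapsto\prod_{k\in K}B_ky_k$ are maximally monotone, and their
resolvents act componentwise. For these operators, \eqref{e:Z} is
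\eqref{e:Zsys} and \eqref{e:res} is \eqref{e:ressys}. Hence
Proposition~\ref{p:res} applies.
\end{proof}

Our approach also handles the correction used in the literature on the
Douglas-Rachford method, in which a single vector perturbs both the argument
and the right-hand side.

\begin{example}
Let $A$ and $B$ be maximally monotone operators on $\HH$. The operator
$T=\Id-J_A+J_B(2J_A-\Id)$ is firmly nonexpansive. Let $v$ be the element of
least norm in $\overline{\ran}(\Id-T)$. The normal problem of
\cite{BHM14}, in the form used in \cite{BM24}, is to
\begin{equation}
\label{e:normal}
\text{find}\;\;x\in\HH\;\;\text{such that}\;\;v\in Ax+B(x-v).
\end{equation}
Take $\bM=\Id-T$, which is maximally monotone, so that $\pbar=v$. If
$x=J_Az$, then $z-x\in Ax$, and $\bM z=v$ is equivalent to
$v-(z-x)\in B(x-v)$. Hence the solution set of \eqref{e:normal} is
$J_A(\Zbar)$.

Given $(\bx,\bx^*)$, put $\by=\bx-(\bM\bx-\bx^*)/2$ and $\by^*=\bM\by$. Then
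$\by^*-\bx^*=(\bx-\by)+(T\bx-T\by)$, and therefore
\begin{equation}
\scal{\bx-\by}{\by^*-\bx^*}\geq\|\bx-\by\|^2\geq\|\by^*-\bx^*\|^2/4.
\end{equation}
This is a selection from \eqref{e:G} with $\varepsilon=1$ and $\alpha=1/4$.
By Proposition~\ref{p:abstract}\ref{p:iv} and the continuity of $J_A$, the
sequence $(J_A\bz_n)_{n\in\NN}$ converges strongly to a solution of
\eqref{e:normal} whenever there is one. In contrast with the weak convergence
results of \cite{BM17,BM24} for the Douglas-Rachford iteration, nothing is
required of $A$ and $B$ beyond maximal monotonicity.
\end{example}

We close with minimization problems, where the correction has an explicit
meaning.

\begin{problem}
\label{prob:3}
In Problem~\ref{prob:2}, take $A_i=\partial f_i$ and $B_k=\partial g_k$, with
$f_i\in\Gamma_0(\HH_i)$ and $g_k\in\Gamma_0(\GG_k)$. Put
$f\colon x\mapsto\sum_{i\in I}f_i(x_i)$ and
$g\colon y\mapsto\sum_{k\in K}g_k(y_k)$, and let $L$ be as in
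Proposition~\ref{p:sys}. The function $f+g\circ L$ may be identically
$+\infty$ or unbounded below. We wish to solve the corrected primal problem
\begin{equation}
\label{e:minp}
\underset{x\in\HH}{\text{minimize}}\;\;
f(x)-\scal{x}{\overline s^*}+g(Lx+\overline t)
\end{equation}
together with its dual
\begin{equation}
\label{e:mind}
\underset{v^*\in\GG}{\text{minimize}}\;\;
f^*(\overline s^*-L^*v^*)+g^*(v^*)-\scal{\overline t}{v^*}.
\end{equation}
\end{problem}

\begin{corollary}
Apply the algorithm of Proposition~\ref{p:sys} to Problem~\ref{prob:3}.
\begin{enumerate}
\item
\label{c:i}
The limits $\overline s^*$ and $\overline t$ of the residuals are the
elements of least norm in the closures of $D^*=\dom f^*+L^*(\dom g^*)$ and
$D=\dom g-L(\dom f)$, respectively.
\item
\label{c:ii}
If $\Zbar\neq\varnothing$, then $(a_n)_{n\in\NN}$ converges strongly to the
solution of \eqref{e:minp} nearest to $x_0$, and $(b_n^*)_{n\in\NN}$
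converges strongly to the solution of \eqref{e:mind} nearest to $v_0^*$.
\item
\label{c:iii}
If the spaces are finite-dimensional and all the functions $f_i$ and $g_k$
are piecewise linear-quadratic, then $\Zbar\neq\varnothing$,
$\|a_n-\overline x\|+\|b_n^*-\overline v^*\|=O(n^{-1/2})$, and
$\|\bp_n-\pbar\|=O(n^{-3/2})$. This covers every linear or convex quadratic
program, whether solvable, infeasible, or unbounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\bM$ be given by \eqref{e:M} with $A=\partial f$ and $B=\partial g$.

\ref{c:i}:
By \eqref{e:pair}, $\ran\bM\subset D^*\times D$. It thus suffices to show
that every $(s^*,t)\in D^*\times D$ lies in $\overline{\ran}\,\bM$, for which
we use an argument of Br\'ezis and Haraux \cite{BH76}. Replacing $f$ by
$f-\scal{\cdot}{s^*}$ and $g$ by $g(\cdot+t)$ replaces $\bM$ by
$\bM-(s^*,t)$, so we may assume that $(s^*,t)=(0,0)$. There is then a point
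$\bx=(x,v^*)$ such that
\begin{equation}
\beta=f(x)+g(Lx)+f^*(-L^*v^*)+g^*(v^*)<+\infty.
\end{equation}
Write $(\by,\by^*)\in\gra\bM$ as in \eqref{e:pair}. By \eqref{e:id} and the
subgradient inequality,
\begin{equation}
\scal{\bx-\by}{\by^*}
\leq f(x)-f(a)+g(Lx)-g(b)-\scal{a}{L^*v^*}+\scal{b}{v^*}\leq\beta.
\end{equation}
For $\lambda>0$, the choice $\by=J_{\lambda\bM}\bx$ and
$\by^*=(\bx-\by)/\lambda$ gives $\|\by^*\|^2\leq\beta/\lambda$. Letting
$\lambda\to+\infty$, we obtain $0\in\overline{\ran}\,\bM$.

\ref{c:ii}:
When nonempty, the Kuhn-Tucker set of a Fenchel-Rockafellar pair is the
product of the primal and dual solution sets \cite[Theorem~19.1]{BC17}. The
projection onto $\Zbar$ is therefore computed factor by factor, and
Proposition~\ref{p:sys} gives the claim.

\ref{c:iii}:
The graphs of the operators $\partial f_i$ and $\partial g_k$ are finite
unions of polyhedra \cite[Proposition~12.30]{RW98}. By \eqref{e:pair}, so are
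$\gra\bM$ and $\ran\bM$. Hence $\ran\bM$ is closed, and
$\Zbar\neq\varnothing$. By \cite[Proposition~1]{Rob81}, an operator whose
graph is a finite union of polyhedra is locally upper Lipschitz at every
point. Applied to $\bM^{-1}$ at $\pbar$, this gives \eqref{e:eb} with $q=1$.
The rates now follow from Theorem~\ref{t:main}\ref{t:v}.
\end{proof}

\end{document}
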